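\documentclass[onecolumn,amsmath,amssymb,aps,prx]{revtex4-2}

\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A Short Proof of the Signed-Quartic Response in Recursive State Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A Kalman filter that executes inexact gains carries their errors into every later covariance and gain. Ji \emph{et al.} showed that the resulting finite-horizon excess covariance is a quadratic form in the gain defects, plus the difference of two nonnegative quartic forms, plus a sixth-order remainder that is uniform over bounded defect sequences. Their proof runs through a hierarchy of recursive norm estimates. We prove the same theorem, under the same hypotheses, by computing one first derivative. The filter depends smoothly on the \emph{squared} defect amplitude. At zero, the derivative of the covariance in this variable obeys a linear recursion and determines both quartic forms, while compactness makes the remainder uniform for any defect cap. A separate short argument, which the proof does not use, gives the remainder constant in closed form and shows that the expansion is also uniformly accurate in the relative sense.
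\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Every measurement update of a Kalman filter requires a gain, which is the solution of a linear system~\cite{anderson}. Rounding~\cite{verhaegen} or a truncated iteration~\cite{bardsley} leaves a defect in that solution. The defect alters the covariance, and with it the linear system posed at the next step. Ji \emph{et al.}~\cite{ji} determined the effect of this feedback over a finite horizon. Their main result, Theorem~1 of Ref.~\cite{ji}, identifies the quadratic response and two quartic corrections of opposite sign, and bounds the rest uniformly at sixth order. The purpose of this paper is to give that theorem a simpler proof.

Several lines of earlier work bear on the problem. Recursions for differences of Riccati solutions are classical~\cite{bitmead}. Li and Ni~\cite{li} compared the finite-horizon costs of two gain sequences, and Ji \emph{et al.} describe their own residual--drift identity as a recentering of that comparison. Smooth dependence on parameters is a familiar tool for algebraic Riccati equations~\cite{delchamps}, and Taylor-type expansions of Riccati flows are used in the analysis of ensemble filters~\cite{bishop,delmoral}. Closest to our argument is a remark in Appendix~B\,3 of Ref.~\cite{ji}, made after the theorem has been proved, that the response is even in each defect and analytic near the origin. We turn a global form of this remark into the proof itself.

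The only earlier proof known to us is the one in Appendix~B\,2 of Ref.~\cite{ji}. It takes positivity of the covariance mismatch from a second form of the mismatch recursion and bounds the trace by induction. Another induction bounds the distance from the quadratic approximation. A resolvent estimate and a three-term splitting of the drift then control the remainders. Five time-indexed families of constants connect these steps.

All of these steps can be omitted. Let $\delta$ be the size of the defects. A defect enters the covariance only through a quadratic expression, so the natural parameter is $s=\delta^2$. In this parameter the residual term is $s$ times a smooth function, and the drift term is quadratic in a smooth function that vanishes at $s=0$. An expansion of the filter to \emph{first} order in $s$ therefore gives both terms up to $O(s^3)=O(\delta^6)$.

This paper makes two contributions. The first is the proof just outlined, which uses only completion of a square and Taylor's theorem. No result of Ref.~\cite{ji} is assumed. The second is a supplement for readers who need a computable constant. It bounds the remainder by an explicit multiple of the quadratic response, and so gives relative accuracy without the nondegeneracy condition imposed in Appendix~B\,3 of Ref.~\cite{ji}.

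Section~\ref{sec:model} fixes the setting, Sec.~\ref{sec:response} states the results, and Sec.~\ref{sec:discussion} discusses their scope. Appendixes~\ref{app:identities} and~\ref{app:main} contain the whole proof of the theorem. Appendix~\ref{app:explicit} proves the supplement.

\section{Kalman Recursion with Inexact Gains}
\label{sec:model}

\subsection{Reference and implemented covariances}

The setting and terminology are those of Ref.~\cite{ji}. Only the covariance recursions are needed. Fix a horizon $T<\infty$, a transition matrix $F\in\R^{n\times n}$, an observation matrix $H\in\R^{m\times n}$, and noise covariances
\[
\bar Q_{k-1}\succeq0,\qquad R_k\succeq\underline r I_m,\qquad \underline r>0,\qquad k=1,\dots,T.
\]
Here $\succeq$ is the positive-semidefinite order, and $\bar Q_{k-1}$ stands for the combined input and process covariance $BV_{k-1}B^\T+Q_{k-1}$ of Ref.~\cite{ji}. We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and operator norms.

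Updating a covariance $P$ with a gain $K\in\R^{n\times m}$ produces the Joseph form
\begin{equation}
\mathcal J_k(P,K):=(I-KH)P(I-KH)^\T+KR_kK^\T .
\label{eq:joseph}
\end{equation}
The \emph{implemented} filter executes gains $\widetilde K_k$ and evolves by
\begin{equation}
\widetilde P_k=F\widehat P_{k-1}F^\T+\bar Q_{k-1},\qquad
S_k=H\widetilde P_kH^\T+R_k,\qquad
\widehat P_k=\mathcal J_k(\widetilde P_k,\widetilde K_k).
\label{eq:filter}
\end{equation}
The \emph{reference} filter, marked by a star, obeys the same equations with the exact gains $K_k^\star:=\widetilde P_k^\star H^\T(S_k^\star)^{-1}$.

\begin{assumption}[Matched initialization]
\label{ass:matched}
The two filters share their initial covariance: $\widehat P_0=\widehat P_0^\star\succeq0$.
\end{assumption}

The matrix~\eqref{eq:joseph} is positive semidefinite whenever $P$ is. Hence, whatever gains are executed,
\begin{equation}
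S_k\succeq R_k\succ0 .
\label{eq:floor}
\end{equation}

\subsection{Executed defect and gain drift}

The exact gain for the implemented covariance is $K_k^{\rm loc}:=\widetilde P_kH^\T S_k^{-1}$. The executed defect, the gain drift, and the defect amplitude are
\begin{equation}
E_k:=\widetilde K_k-K_k^{\rm loc},\qquad
\Gamma_k:=K_k^{\rm loc}-K_k^\star,\qquad
\delta:=\max_{1\le k\le T}\|E_k\|_F .
\end{equation}
Any sequence $E=(E_1,\dots,E_T)$ may be prescribed. It determines the implemented filter through $\widetilde K_k=K_k^{\rm loc}+E_k$, and $E=0$ gives the reference filter.

\section{Finite-Horizon Response to Gain Defects}
\label{sec:response}

\subsection{Mismatch recursion and residual--drift identity}

Put
\[
\Xi_k:=\widehat P_k-\widehat P_k^\star,\qquad G:=HF,\qquad \Phi_k:=(I-K_k^\star H)F,
\]
and let $\Psi_{t,k}:=\Phi_t\cdots\Phi_{k+1}$, with $\Psi_{k,k}:=I$. For task metrics $M_k\succeq0$, define the weights and the response
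\begin{equation}
W_k:=\sum_{t=k}^T\Psi_{t,k}^\T M_t\Psi_{t,k}\succeq0,\qquad
\mathcal R:=\sum_{k=1}^T\tr(M_k\Xi_k),
\end{equation}
together with the residual and drift contributions
\begin{equation}
\mathcal Q^{\rm res}:=\sum_{k=1}^T\tr(W_kE_kS_kE_k^\T),\qquad
\mathcal Q^{\rm drift}:=\sum_{k=1}^T\tr(W_k\Gamma_kS_k\Gamma_k^\T).
\end{equation}
Relative to Ref.~\cite{ji}, we omit the labels $T$ and $M$ and the stars on $\Phi$ and $\Psi$. The matrices $\Phi_k$, $\Psi_{t,k}$, and $W_k$ do not depend on $E$.

\begin{proposition}[Exact identities~\cite{ji}]
\label{prop:identities}
Under Assumption~\ref{ass:matched}, $\Xi_0=0$ and, for $1\le k\le T$,
\begin{gather}
S_k=S_k^\star+G\Xi_{k-1}G^\T,\qquad
\Gamma_k=\Phi_k\Xi_{k-1}G^\T S_k^{-1},
\label{eq:SGamma}\\
\Xi_k=\Phi_k\Xi_{k-1}\Phi_k^\T+E_kS_kE_k^\T-\Gamma_kS_k\Gamma_k^\T .
\label{eq:Xi}
\end{gather}
Moreover, $\mathcal R=\mathcal Q^{\rm res}-\mathcal Q^{\rm drift}$.
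\end{proposition}

\begin{proof}
Given in Appendix~\ref{app:identities}.
\end{proof}

\subsection{Signed-quartic expansion}

Define $\Omega_k=\Omega_k(E)\succeq0$ by
\begin{equation}
\Omega_0:=0,\qquad \Omega_k:=\Phi_k\Omega_{k-1}\Phi_k^\T+E_kS_k^\star E_k^\T .
\label{eq:Omega}
\end{equation}
Its entries are quadratic forms in $E$. The quadratic response, the innovation inflation, and the gain reoptimization are
\begin{align}
\mathcal B&:=\sum_{k=1}^T\tr\bigl[W_kE_kS_k^\star E_k^\T\bigr],\\
\mathcal C^{\rm infl}&:=\sum_{k=1}^T\tr\bigl[W_kE_kG\Omega_{k-1}G^\T E_k^\T\bigr],\\
\mathcal C^{\rm reopt}&:=\sum_{k=1}^T\tr\bigl[W_k\Phi_k\Omega_{k-1}G^\T(S_k^\star)^{-1}G\Omega_{k-1}\Phi_k^\T\bigr].
\end{align}
Each summand pairs $W_k$ with a positive-semidefinite matrix, so all three are nonnegative. The last two are quartic forms in $E$.

\begin{theorem}[Signed-quartic response; Theorem~1 of Ref.~\cite{ji}]
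\label{thm:main}
Let Assumption~\ref{ass:matched} hold, and let $\bar\delta<\infty$ be arbitrary. For all defect sequences with $\delta\le\bar\delta$,
\begin{gather}
\max_k\|\Xi_k\|_F=O(\delta^2),\qquad \max_k\|\Gamma_k\|_F=O(\delta^2),
\label{eq:T1}\\
\mathcal Q^{\rm res}=\mathcal B+\mathcal C^{\rm infl}+O(\delta^6),\qquad
\mathcal Q^{\rm drift}=\mathcal C^{\rm reopt}+O(\delta^6).
\label{eq:T2}
\end{gather}
In particular, for some $C_6(\bar\delta)<\infty$,
\begin{equation}
\bigl|\mathcal R-\mathcal B-\mathcal C^{\rm infl}+\mathcal C^{\rm reopt}\bigr|\le C_6(\bar\delta)\,\delta^6 .
\label{eq:T3}
\end{equation}
All constants are determined by $\bar\delta$, $T$, the model with its covariance schedule, and the task metrics. None depends on $E$.
\end{theorem}

\begin{proof}
Given in Appendix~\ref{app:main}.
\end{proof}

A scalar example shows the role of the squared amplitude. Take $F=H=1$, $T=2$, $M_1=0$, and $M_2=1$, and put $\omega:=E_1^2S_1^\star/S_2^\star$. Proposition~\ref{prop:identities} gives
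\begin{equation}
\mathcal R=\frac{\Phi_2^2E_1^2S_1^\star}{1+\omega}+E_2^2S_2^\star\,(1+\omega).
\label{eq:example}
\end{equation}
Along a fixed defect direction this is a rational function of $\delta^2$ with no pole on $[0,\infty)$. Expanding the factors $(1+\omega)^{-1}$ and $1+\omega$ to first order produces $-\mathcal C^{\rm reopt}$ and $+\mathcal C^{\rm infl}$, respectively.

\subsection{Explicit and relative bounds}

The next statement is not used to prove Theorem~\ref{thm:main}. It measures the defects by the dimensionless quantities
\begin{equation}
\omega_k:=\bigl\|(S_k^\star)^{-1/2}G\Omega_{k-1}G^\T(S_k^\star)^{-1/2}\bigr\|_2,\qquad
\sigma:=\sum_{k=1}^T\omega_k .
\end{equation}

\begin{proposition}[Relative remainder]
\label{prop:explicit}
Under Assumption~\ref{ass:matched}, every defect sequence satisfies
\begin{gather}
e^{-\sigma}\Omega_k\preceq\Xi_k\preceq e^{\sigma}\Omega_k,\qquad
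e^{-\sigma}\mathcal B\le\mathcal R\le e^{\sigma}\mathcal B,
\label{eq:sandwich}\\
\bigl|\mathcal Q^{\rm res}-\mathcal B-\mathcal C^{\rm infl}\bigr|
+\bigl|\mathcal Q^{\rm drift}-\mathcal C^{\rm reopt}\bigr|
\le\sigma\,(e^{3\sigma}-1)\,\mathcal B .
\label{eq:relative}
\end{gather}
\end{proposition}

\begin{proof}
Given in Appendix~\ref{app:explicit}.
\end{proof}

Since $\Omega_k=\sum_{j\le k}\Psi_{k,j}E_jS_j^\star E_j^\T\Psi_{k,j}^\T$, we have $\sigma\le a\delta^2$ and $\mathcal B\le b\delta^2$, where
\[
a:=\sum_{1\le j<k\le T}\|S_j^\star\|_2\,\bigl\|(S_k^\star)^{-1/2}G\Psi_{k-1,j}\bigr\|_2^2,\qquad
b:=\sum_{k=1}^T\|W_k\|_2\|S_k^\star\|_2 .
\]
As $e^x-1\le xe^x$, one may therefore take $C_6(\bar\delta)=3a^2b\,e^{3a\bar\delta^2}$ in Eq.~\eqref{eq:T3}. For small $\sigma$, the order $\sigma^2\mathcal B$ in Eq.~\eqref{eq:relative} is optimal: in example~\eqref{eq:example} with $E_2=0$, the remainder equals $\sigma^2\mathcal B/(1+\sigma)$.

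\section{Discussion and Conclusions}
\label{sec:discussion}

The signed-quartic expansion is first-order perturbation theory in the squared defect amplitude. The matrix $\Omega_k$ is the first variation of the covariance. Inflation comes from the induced variation of $S_k$, and reoptimization from the square of the induced variation of $\Gamma_k$. The only inequality about the filter that the proof needs is Eq.~\eqref{eq:floor}. Because it holds for all gains, the cap $\bar\delta$ need not be small, and no stability or observability condition enters.

As in Ref.~\cite{ji}, the horizon is fixed and the constants may grow with it. The one-step repairability criterion of that paper is an independent projection argument, and we have not revisited it.

\appendix

\section{Covariance Identities}
\label{app:identities}

The computation below is the standard completion of the square, as in Ref.~\cite{ji}. Only the reference-centered form of the recursion is required.

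\begin{proof}[Proof of Proposition~\ref{prop:identities}]
By Eq.~\eqref{eq:filter}, $\widetilde P_k-\widetilde P_k^\star=F\Xi_{k-1}F^\T$. This gives the formula for $S_k$. It also gives the formula for $\Gamma_k$, because
\[
\Gamma_kS_k=(\widetilde P_k-\widetilde P_k^\star)H^\T-K_k^\star(S_k-S_k^\star)
=(F-K_k^\star G)\,\Xi_{k-1}G^\T=\Phi_k\Xi_{k-1}G^\T .
\]
Completing the square in $K$ in Eq.~\eqref{eq:joseph} yields
\[
\mathcal J_k(\widetilde P_k,K)=\mathcal J_k(\widetilde P_k,K_k^{\rm loc})+(K-K_k^{\rm loc})S_k(K-K_k^{\rm loc})^\T .
\]
Comparing $K=\widetilde K_k$ with $K=K_k^\star$, we get $\widehat P_k-\mathcal J_k(\widetilde P_k,K_k^\star)=E_kS_kE_k^\T-\Gamma_kS_k\Gamma_k^\T$. Since $\mathcal J_k$ is affine in $P$, also $\mathcal J_k(\widetilde P_k,K_k^\star)-\widehat P_k^\star=\Phi_k\Xi_{k-1}\Phi_k^\T$. The sum of these two equations is Eq.~\eqref{eq:Xi}. Iterating it from $\Xi_0=0$ gives
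\[
\Xi_t=\sum_{k\le t}\Psi_{t,k}\bigl(E_kS_kE_k^\T-\Gamma_kS_k\Gamma_k^\T\bigr)\Psi_{t,k}^\T .
\]
Taking the trace against $M_t$ and summing over $t$ gives $\mathcal R=\mathcal Q^{\rm res}-\mathcal Q^{\rm drift}$.
\end{proof}

\section{Proof of the Signed-Quartic Expansion}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every sequence with $\delta\le\bar\delta$ has the form $E=\sqrt s\,U$, where $s=\delta^2$ and $(s,U)$ lies in the compact set
\[
\mathcal K:=[0,\bar\delta^2]\times\bigl\{U:\max\nolimits_k\|U_k\|_F\le1\bigr\}.
\]
Regard $s\ge0$ and $U$ as independent variables. Equation~\eqref{eq:Xi} becomes
\begin{equation}
\Xi_k=\Phi_k\Xi_{k-1}\Phi_k^\T+s\,U_kS_kU_k^\T-\Gamma_kS_k\Gamma_k^\T ,
\label{eq:scaled}
\end{equation}
in which no square root remains. Equations~\eqref{eq:SGamma} and~\eqref{eq:scaled} build $S_k$, $\Gamma_k$, and $\Xi_k$ from $(s,U)$ by finitely many sums, products, and inversions of the matrices $S_j$. By Eq.~\eqref{eq:floor}, these matrices are invertible at every point of $\mathcal K$. Hence $S_k$, $\Gamma_k$, and $\Xi_k$ are smooth on a neighborhood of $\mathcal K$, and their second derivatives in $s$ are bounded on $\mathcal K$.

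At $s=0$ the two filters coincide, so $\Xi_k=0$, $\Gamma_k=0$, and $S_k=S_k^\star$. Let a dot denote $\partial_s$ at $s=0$. The last term of Eq.~\eqref{eq:scaled} has two vanishing factors, so the product rule gives
\[
\dot\Xi_k=\Phi_k\dot\Xi_{k-1}\Phi_k^\T+U_kS_k^\star U_k^\T,\qquad
\dot S_k=G\dot\Xi_{k-1}G^\T,\qquad
\dot\Gamma_k=\Phi_k\dot\Xi_{k-1}G^\T(S_k^\star)^{-1},
\]
with $\dot\Xi_0=0$. Comparison with Eq.~\eqref{eq:Omega} shows that $s\,\dot\Xi_k=\Omega_k(E)$. Taylor's theorem to first order in $s=\delta^2$ now gives, uniformly on $\mathcal K$,
\[
\Xi_k=\Omega_k+O(\delta^4),\qquad
S_k=S_k^\star+G\Omega_{k-1}G^\T+O(\delta^4),\qquad
\Gamma_k=\Phi_k\Omega_{k-1}G^\T(S_k^\star)^{-1}+O(\delta^4).
\]
As $\Omega_k$ is quadratic in $E$, it is $O(\delta^2)$, and Eq.~\eqref{eq:T1} follows. Multiplying out,
\begin{align*}
E_kS_kE_k^\T&=E_kS_k^\star E_k^\T+E_kG\Omega_{k-1}G^\T E_k^\T+O(\delta^6),\\
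\Gamma_kS_k\Gamma_k^\T&=\Phi_k\Omega_{k-1}G^\T(S_k^\star)^{-1}G\Omega_{k-1}\Phi_k^\T+O(\delta^6).
\end{align*}
Taking the trace against $W_k$ and summing over $k$ proves Eq.~\eqref{eq:T2}. Equation~\eqref{eq:T3} follows from $\mathcal R=\mathcal Q^{\rm res}-\mathcal Q^{\rm drift}$.
\end{proof}

\section{Proof of the Relative Bounds}
\label{app:explicit}

We write $\Omega_k$ and $\Xi_k$ with the same outer factors. Propagating an outer factor linearly while updating the inverse of an inner one is a device from reduced-rank filtering~\cite{pham}. Here it is applied to the mismatch.

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
\emph{Factorization.} Let $N_k:=E_k(S_k^\star)^{1/2}$. Starting from $Z_0:=0\in\R^{n\times1}$ and $Y_0:=1$, define
\begin{align*}
L_k&:=(S_k^\star)^{-1/2}GZ_{k-1}, &
Z_k&:=\begin{bmatrix}\Phi_kZ_{k-1}&N_k\end{bmatrix},\\
D_k&:=I+L_kY_{k-1}L_k^\T, &
Y_k&:=\operatorname{diag}\bigl((Y_{k-1}^{-1}+L_k^\T L_k)^{-1},\,D_k\bigr)\succ0 .
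\end{align*}
Then $\Omega_k=Z_kZ_k^\T$ and $\|L_k\|_2^2=\omega_k$. We claim that $\Xi_k=Z_kY_kZ_k^\T$. This is true for $k=0$. If it holds for $k-1$, Eq.~\eqref{eq:SGamma} gives $S_k=(S_k^\star)^{1/2}D_k(S_k^\star)^{1/2}$, and hence
\begin{equation}
\begin{aligned}
E_kS_kE_k^\T&=N_kN_k^\T+N_k\bigl[L_kY_{k-1}L_k^\T\bigr]N_k^\T,\\
\Gamma_kS_k\Gamma_k^\T&=\Phi_kZ_{k-1}\bigl[Y_{k-1}L_k^\T D_k^{-1}L_kY_{k-1}\bigr]Z_{k-1}^\T\Phi_k^\T .
\end{aligned}
\label{eq:factored}
\end{equation}
Insert these in Eq.~\eqref{eq:Xi}. The Woodbury identity
\[
Y-YL^\T(I+LYL^\T)^{-1}LY=(Y^{-1}+L^\T L)^{-1},\qquad Y\succ0,
\]
then proves the claim for $k$.

\emph{Spectral bounds.} Suppose the spectrum of $Y_{k-1}$ lies in $[1/c,c]$, with $c\ge1$. The two blocks of $Y_k$ then have spectra in $[1/(c+\omega_k),c]$ and $[1,1+c\,\omega_k]$. Both $c+\omega_k$ and $1+c\,\omega_k$ are at most $ce^{\omega_k}$. By induction, every $Y_k$ and $D_k$ has spectrum in $[e^{-\sigma},e^{\sigma}]$. This proves Eq.~\eqref{eq:sandwich}, since iterating Eq.~\eqref{eq:Omega} gives $\mathcal B=\sum_t\tr(M_t\Omega_t)$.

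\emph{Remainders.} Replacing $Y_{k-1}$ and $D_k^{-1}$ by identity matrices in Eq.~\eqref{eq:factored} yields exactly the matrices paired with $W_k$ in $\mathcal B+\mathcal C^{\rm infl}$ and in $\mathcal C^{\rm reopt}$. Each bracket contains two factors of norm $\sqrt{\omega_k}$ and at most three replaced factors, each within $\theta:=e^\sigma-1$ of the identity. The replacement therefore changes each bracket by at most
\[
\omega_k\bigl[(1+\theta)^3-1\bigr]=\omega_k(e^{3\sigma}-1)
\]
in operator norm. For symmetric $X$ and $W\succeq0$ we have $|\tr(WAXA^\T)|\le\|X\|_2\tr(WAA^\T)$. The left side of Eq.~\eqref{eq:relative} is thus at most
\[
(e^{3\sigma}-1)\sum_k\omega_k\tr\bigl[W_k(N_kN_k^\T+\Phi_k\Omega_{k-1}\Phi_k^\T)\bigr]
=(e^{3\sigma}-1)\sum_k\omega_k\tr(W_k\Omega_k).
\]
Finally, Eq.~\eqref{eq:Omega} gives $\Psi_{t,k}\Omega_k\Psi_{t,k}^\T\preceq\Omega_t$ for $t\ge k$, so $\tr(W_k\Omega_k)\le\sum_{t\ge k}\tr(M_t\Omega_t)\le\mathcal B$.
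\end{proof}

\end{document}
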